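# A short convergence proof for the one-dimensional center-based $l_1$-clustering method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabo, Scitovski and Vazler minimize a smoothed one-dimensional $l_1$-clustering objective by repeatedly replacing each center with a weighted median of the data, taking the largest median in case of a tie. Their main theorem says that, for every smoothing parameter $\epsilon>0$ and every starting point, this process stops after finitely many steps at a Clarke stationary point of the objective, regarded as a function on $\mathbb R^k$. We give a short, self-contained proof. Termination follows from the inequality $\ln x\le x-1$, applied at the best iterate. Stationarity follows because a box is the convex hull of its vertices. The argument also closes a gap in the original proof, whose strict descent property can fail when a median is not unique.

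**Key words:** clustering, weighted median, finite termination, stationary point, EM algorithm

**MSC2020:** 62H30, 90C26, 49J52

## 1 Introduction

Center-based clustering asks for $k$ centers that minimize the total distance from the data to their nearest centers. Kogan [4] and Teboulle [12] treat this problem by replacing the minimum over the centers with a log-sum-exp expression. For squared Euclidean distances this leads to an iteration of weighted means.

Sabo, Scitovski and Vazler [10] developed the corresponding iteration of weighted medians for the $l_1$-distance on the line. Their main result [10, Theorem 2] is that it reaches a stationary point in finitely many steps. Sabo [9] extended the method to data in $\mathbb R^n$. The convergence proof in [9] was not available to us, so the comparison below does not cover it.

The proof in [10] uses a lower bound and a Lipschitz estimate for the objective. It obtains the convexity of log-sum-exp from Hölder's inequality, and descent from the gradient inequality. It finishes with a formula for the Clarke subdifferential, stated without proof. Termination is deduced from the assertion that the objective strictly decreases whenever the centers move [10, Proposition 2]. Only the weak inequality is proved there, and the strict one can fail (Example 1).

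The method is also the EM algorithm [3] for a mixture of Laplace densities with equal proportions and fixed scale, and hence a majorization-minimization method. This gives weak descent, which alone does not exclude cycling. The classical convergence results collected in [6, Propositions 2.3–2.7] need a continuous iteration map, whereas the present map takes finitely many values and is discontinuous unless it is constant. Kunstner, Kumar and Schmidt [5, Section 5.4] point out the obstacle posed by the nonsmoothness of Laplace mixtures, and obtain a weaker guarantee in terms of the latent variables. Mangasarian [7] proves finite termination of successive linearization for concave minimization on a polyhedron. To use that result here, one would still have to prove concavity, reformulate the problem, and translate the conclusion back to the centers.

Our proof follows the weights instead of the centers. At the best iterate the weights cannot change, and the weights determine the next step. This needs no convexity of log-sum-exp, no estimates for the objective, no subsequences and no separate treatment of ties. Stationarity is then checked from its definition, without subdifferential calculus.

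The ingredients are classical. Proposition 1 below is the EM inequality of Dempster, Laird and Rubin with its equality case [3, Theorem 1], which we prove by the usual elementary argument for Gibbs' inequality. Combining descent with a finite set of states is the familiar termination argument for $k$-means and $k$-median algorithms [1, 11]. The gradient formula (7) is an instance of Fisher's identity. Oursland [8] has recently used that identity to derive the same updates and to relate weighted medians to vanishing weighted subgradients. Our contribution is to assemble these ideas into a complete proof that invokes none of the cited results.

Section 2 fixes the notation. Section 3 describes the method and proves the theorem. Section 4 contains two examples, on ties and on the definition of stationarity.

## 2 The smoothed $l_1$-clustering problem

Let $\mathcal A=\{a_1,\dots,a_m\}\subset I=[\alpha,\beta]$, $1\le k\le m$ and $\epsilon>0$. For a vector of centers $\theta=(c_1,\dots,c_k)\in\mathbb R^k$ put

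$$
Z_i(\theta)=\sum_{s=1}^k e^{-|c_s-a_i|/\epsilon},\qquad
\Phi_\epsilon(\theta)=-\epsilon\sum_{i=1}^m\ln Z_i(\theta). \tag{1}
$$

The functional $\Phi_\epsilon$ is the smoothed version of $\sum_i\min_s|c_s-a_i|$. The associated weights

$$
w_{is}(\theta)=\frac{e^{-|c_s-a_i|/\epsilon}}{Z_i(\theta)} \tag{2}
$$

are positive and continuous, and $\sum_s w_{is}(\theta)=1$ for every $i$. We write $w(\theta)$ for the matrix of all weights.

Being a smooth function of the distances $|c_s-a_i|$, the functional $\Phi_\epsilon$ is locally Lipschitz on $\mathbb R^k$. Its Clarke subdifferential [2] is defined by

$$
\partial\Phi_\epsilon(\theta)=\operatorname{conv}\Big\{\lim_{n\to\infty}\nabla\Phi_\epsilon(\theta_n):\ \theta_n\to\theta,\ \Phi_\epsilon\text{ is differentiable at each }\theta_n\in\mathbb R^k\Big\}, \tag{3}
$$

and $\theta$ is a *stationary point* if $0\in\partial\Phi_\epsilon(\theta)$. Example 2 compares (3) with the formulas written in [10].

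## 3 The weighted median method

For $\theta\in\mathbb R^k$ and $s=1,\dots,k$ let

$$
g_s(\zeta;\theta)=\sum_{i=1}^m w_{is}(\theta)\,|\zeta-a_i|,\qquad \zeta\in\mathbb R. \tag{4}
$$

This function of $\zeta$ is convex and piecewise linear, has its breakpoints in $\mathcal A$, and tends to $+\infty$ as $|\zeta|\to\infty$. Its minimizers, the *weighted medians*, therefore form a segment $M_s(\theta)$ with endpoints in $\mathcal A$, possibly a single point. Put $M(\theta)=M_1(\theta)\times\dots\times M_k(\theta)$.

The iterative process of [10, (17)–(18) and footnote 3] is

$$
\theta^{(t+1)}=\big(\max M_1(\theta^{(t)}),\dots,\max M_k(\theta^{(t)})\big),\qquad t=0,1,2,\dots \tag{5}
$$

In particular, $\theta^{(t+1)}$ lies in the finite set $\mathcal A^k$ and depends only on $w(\theta^{(t)})$.

### 3.1 Convergence of the method

**Proposition 1.** *Let $\theta\in\mathbb R^k$ and $\theta'\in M(\theta)$. If $\Phi_\epsilon(\theta')\ge\Phi_\epsilon(\theta)$, then $\Phi_\epsilon(\theta')=\Phi_\epsilon(\theta)$ and $w(\theta')=w(\theta)$.*

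*Proof.* Let unprimed quantities refer to $\theta$ and primed ones to $\theta'$. By (2),

$$
\epsilon\ln\frac{w'_{is}}{w_{is}}=\big(\epsilon\ln Z_i-\epsilon\ln Z_i'\big)+\big(|c_s-a_i|-|c'_s-a_i|\big).
$$

Multiply by $w_{is}$, sum over $i$ and $s$, and use $\ln x\le x-1$:

$$
\begin{aligned}
&\big[\Phi_\epsilon(\theta')-\Phi_\epsilon(\theta)\big]+\sum_{s}\big[g_s(c_s;\theta)-g_s(c'_s;\theta)\big]\\
&\qquad=\epsilon\sum_{i,s}w_{is}\ln\frac{w'_{is}}{w_{is}}
\ \le\ \epsilon\sum_{i,s}(w'_{is}-w_{is})=\epsilon(m-m)=0.
\end{aligned} \tag{6}
$$

By hypothesis every square bracket is nonnegative. So they all vanish and equality holds in (6). Since $\ln x=x-1$ only for $x=1$, we get $w'_{is}=w_{is}$ for all $i,s$. □

**Proposition 2.** *If $\theta\in M(\theta)$, then $\theta$ is a stationary point of $\Phi_\epsilon$.*

*Proof.* Let $l_s$ and $r_s$ be the slopes of $g_s(\,\cdot\,;\theta)$ immediately to the left and to the right of $c_s$. Since $c_s$ is a minimizer, $l_s\le0\le r_s$. Thus the box $B=\prod_s[l_s,r_s]$ contains $0$.

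Fix $\sigma\in\{-1,1\}^k$. For small $h>0$, no coordinate of $\theta+h\sigma$ lies in $\mathcal A$. Hence $\Phi_\epsilon$ is smooth near that point, and differentiating (1) gives

$$
\frac{\partial\Phi_\epsilon}{\partial c_s}(\theta+h\sigma)=\sum_{i=1}^m w_{is}(\theta+h\sigma)\operatorname{sign}(c_s+h\sigma_s-a_i). \tag{7}
$$

As $h\downarrow0$, the signs stay fixed and the weights tend to $w_{is}(\theta)$. By (4), the limit of (7) is $l_s$ if $\sigma_s=-1$ and $r_s$ if $\sigma_s=1$. So every vertex of $B$ is a limit of gradients, and (3) gives $0\in B\subseteq\partial\Phi_\epsilon(\theta)$. □

Assertions (i)–(iv) of the next theorem are those of [10, Theorem 2].

**Theorem 1.** *For every $\epsilon>0$ and every $\theta^{(0)}\in I^k$, the sequence (5) is eventually constant, and its final value is a stationary point of $\Phi_\epsilon$ in the sense of (3). In particular:*

- *(i) an accumulation point of $(\theta^{(t)})$ exists;*
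- *(ii) the values $\Phi_\epsilon(\theta^{(t)})$ converge;*
- *(iii) each accumulation point $\hat\theta$ is stationary, and $\theta^{(\mu+1)}=\theta^{(\mu)}=\hat\theta$ for some $\mu\in\mathbb N$;*
- *(iv) $\Phi_\epsilon$ takes the same value at all accumulation points.*

*Proof.* The sequence takes finitely many values, so we can choose $t$ with $\Phi_\epsilon(\theta^{(t)})$ smallest. Proposition 1 gives $w(\theta^{(t+1)})=w(\theta^{(t)})$. Equal weights produce equal successors, so $\theta^{(t+2)}=\theta^{(t+1)}$, and the sequence is constant from $\mu=t+1$ on. Its final value $\hat\theta$ lies in $M(\hat\theta)$ and is stationary by Proposition 2. Since $\hat\theta$ is the only accumulation point, (i)–(iv) follow. □

### 3.2 Other medians and higher dimensions

This subsection is not needed for Theorem 1. It shows that the same two propositions cover every other way of resolving ties, including the midpoint rule, whose iterates can leave $\mathcal A^k$.

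**Corollary 1.** *Let $(\theta^{(t)})$ be any sequence with $\theta^{(t+1)}\in M(\theta^{(t)})$ for all $t$. Then $\Phi_\epsilon(\theta^{(t)})$ is nonincreasing. From some index on, these values and the weights are constant, and every iterate is stationary. If $\theta^{(t+1)}$ is a fixed function of $w(\theta^{(t)})$, the iterates are also eventually constant.*

*Proof.* Monotonicity follows from Proposition 1. The sets $M(\theta)$ are boxes with vertices in $\mathcal A^k$, so one of them equals $M(\theta^{(t)})$ for infinitely many $t$. If $u<v$ are two such indices, then $\theta^{(u+1)}\in M(\theta^{(v)})$, and Proposition 1 gives $\Phi_\epsilon(\theta^{(u+1)})\le\Phi_\epsilon(\theta^{(v)})$.

As $v$ can be arbitrarily large, the values are constant from index $u+1$ on. By Proposition 1, so are the weights. For $t\ge u+2$ we thus have $\theta^{(t)}\in M(\theta^{(t-1)})=M(\theta^{(t)})$, and Proposition 2 applies. The last assertion follows from the constancy of the weights. □

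**Remark 1.** Theorem 1 also holds for data and centers in $\mathbb R^n$, with $\|c_s-a_i\|_1$ in place of $|c_s-a_i|$ and with the largest weighted median taken in each coordinate. The iterates after the first step again lie in a finite grid. The proof of Proposition 1 does not use the form of the distance, and the proof of Proposition 2 applies to the $kn$ scalar coordinates.

## 4 Examples

In both examples $\mathcal A=\{0,1\}$, $I=[0,1]$, $k=2$, and $\epsilon>0$ is arbitrary.

**Example 1.** *The centers can move while the objective stays the same.*

At $\theta^{(0)}=(0,0)$ all weights equal $1/2$. Hence $M(\theta^{(0)})=[0,1]^2$ and $\theta^{(1)}=(1,1)$. However,

$$
\Phi_\epsilon(0,0)=\Phi_\epsilon(1,1)=1-2\epsilon\ln2 .
$$

This contradicts the strict inequality in [10, Proposition 2]. The weights are unchanged, in agreement with our Proposition 1. A free choice of medians would allow the iterates to alternate between these two points, so the last assertion of Corollary 1 does need a hypothesis on the choice.

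**Example 2.** *The subdifferential must be taken in $\mathbb R^k$, with an independent parameter for each center.*

Let $\theta=(0,1)$, $p=1/(1+e^{-1/\epsilon})$ and $q=1-p<p$. The two centers have weight vectors $(p,q)$ and $(q,p)$, so $\theta$ is a fixed point of (5). The box from Proposition 2 is

$$
B=[-1,\,p-q]\times[q-p,\,1].
$$

The definition in [10] is written with approximating points in $I^k$. From inside $I^2$, the only limit of gradients is $(p-q,q-p)\ne0$. The explicit formula [10, (21)] is written with a single parameter $\lambda\in[-1,1]$. If both coordinates had to share it, the formula would give the vectors $(p\lambda-q,\ p\lambda+q)$, none of which is zero. Either literal reading would therefore make the theorem false.

With one parameter for each coordinate, [10, (21)] describes exactly the box $B$, for any data. Our proof shows $0\in B\subseteq\partial\Phi_\epsilon(\hat\theta)$, so it gives stationarity both in the sense of that formula and in the sense of (3). If the data lie in the interior of $I$, restricting the approximating points to $I^k$ makes no difference.

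## 5 Conclusions

The convergence theorem of [10] rests on two facts. A step that fails to lower the objective leaves the weights unchanged, which forces termination at the step after the best iterate. At the terminal point, the limits of the gradient from the $2^k$ orthants are the vertices of a box containing the origin. As in [10], the conclusion is stationarity, and no claim of local or global optimality is made.
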